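# Breaking the $n^{-1/3}$ Rate with Sample Reuse: Optimal Dimension Dependence in Non-Convex Stochastic Optimization with Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many samples are needed to find an $\epsilon$-stationary point of $F(x)=\mathbb E[f(x,\Xi)]$ on $\mathbb R^d$ when each loss is smooth, the gradient noise has a bounded $p$th moment for some $p\in(1,2]$, and a sample may be queried repeatedly. Liu, Zhang and Zhou (2023) proved the rate $n^{-\frac{p-1}{2p-1}}$ for this class and left its optimality open.

We determine the optimal rate in every dimension, among all algorithms that make polynomially many gradient evaluations. Up to logarithmic factors, it is
$$n^{-\frac{p-1}{p}}+n^{-\frac13}\,(1\wedge d/n)^{\frac{p-1}{3p}}.$$
For finite variance, the sample complexity is therefore $\widetilde\Theta(\min\{d^{1/3}\epsilon^{-2},\epsilon^{-3}\})$, and variance reduction is sample-optimal only when $d\gtrsim n$. The main work is the lower bound, which embeds a long adaptive estimation game in a smooth landscape of low dimension.

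**Keywords:** Non-convex stochastic optimization, heavy-tailed noise, sample complexity, lower bounds

## 1 Introduction

We consider the problem of making the gradient of $F(x)=\mathbb E_{\Xi\sim\mathcal D}[f(x,\Xi)]$ small, where each loss is smooth and possibly non-convex. Under finite variance, SGD reaches gradient norm $O(n^{-1/4})$ with $n$ samples (Ghadimi and Lan, 2013). Variance reduction improves this to $O(n^{-1/3})$ (Fang et al., 2018).

If the noise has only a bounded $p$th moment, a generic oracle permits no rate better than $n^{-\frac{p-1}{3p-2}}$ (Zhang et al., 2020). Liu, Zhang and Zhou (2023) showed that smoothness of the individual losses breaks this bound. They obtained $\widetilde O(n^{-\frac{p-1}{2p-1}})$ and asked whether more is possible.

Their speedup comes from evaluating one sample at two points. The same structure allows a sample to be evaluated at many points, as in multi-pass training. Oracle lower bounds count evaluations, so they do not limit what such reuse can achieve. Indeed, for light-tailed noise, uniform convergence needs only $\widetilde O(d\epsilon^{-2})$ samples (Mei et al., 2018), which is below $\epsilon^{-3}$ in low dimension. This raises a first question.

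> *Q1: Can sample reuse beat both variance reduction and uniform convergence, even with heavy-tailed noise?*

Any such gain should fade as the dimension grows. Measuring it requires a lower bound that allows reuse and is sharp in the dimension.

> *Q2: What is the optimal number of samples, as a function of the accuracy, the tail index and the dimension?*

### 1.1 Our Contributions

We answer both questions. Let $L$ be the smoothness constant, $\Delta$ the initial gap and $\sigma$ the noise level, and define
$$N_0=\Big(\frac\sigma\epsilon\Big)^{\frac p{p-1}},\qquad Q=\frac{L\Delta\sigma}{\epsilon^3},\qquad \mathcal N=N_0+Q^{\frac p{2p-1}}(d\wedge Q)^{\frac{p-1}{2p-1}}.$$

For *Q1*, we give a normalized gradient method that finds an $\epsilon$-stationary point with high probability from $\widetilde O(\mathcal N)$ samples (Theorem 4).

For *Q2*, we prove that every randomized algorithm making polynomially many evaluations needs $\widetilde\Omega(\mathcal N)$ samples (Theorem 5). This is our main result. The two bounds match in $d$ and $\epsilon$ for all fixed $L,\Delta,\sigma$ and all $p\in(1,2]$. They also match in $L,\Delta,\sigma$ whenever $L\Delta\le\sigma^2$.

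### 1.2 Related Work

**Oracle complexity:** Arjevani et al. (2023) prove that $\Omega(\epsilon^{-3})$ evaluations are needed under mean-squared smoothness. Under $q$th-moment smoothness with $q\le2$, Fradin et al. (2025) establish the oracle complexity $N_0+L\Delta\epsilon^{-2}N_0^{1/q}$, and Jiang (2027) gives an optimal adaptive method. Peng et al. (2026) prove lower bounds for individually smooth finite sums by hiding a weak signal in dense noise, a device we also use. These lower bounds count evaluations and use high-dimensional instances.

**Generalization of gradients:** Mei et al. (2018) and Foster et al. (2018) study uniform convergence. Chen et al. (2026) give stability bounds under heavy tails. To our knowledge, no earlier work determines how the sample complexity depends on $d$.

**Adaptive data analysis:** Dwork et al. (2015) and Bassily et al. (2016) answer adaptive statistical queries through differential privacy. The latter use $\widetilde O(\sqrt k/\alpha^2)$ samples for $k$ queries of accuracy $\alpha$. Gribelyuk et al. (2026) take up the question of whether $\widetilde O(\sqrt k/\alpha+1/\alpha^2)$ suffice. Our upper bound needs a variance-sensitive vector statement of this kind. We prove it in full and claim no priority for its bounded scalar case.

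Our lower bound borrows the idea of scoring samples and erasing those that have been used from interactive fingerprinting (Hardt and Ullman, 2014; Steinke and Ullman, 2015; Lyu and Talwar, 2024). In those works the adversary has private memory and cannot be rewound. A fixed objective function has neither advantage.

**Hard landscapes:** Hidden paths go back to Hirsch et al. (1989) and Vavasis (1993). Hollender and Zampetakis (2023) encode local search in smooth functions.

## 2 Preliminaries

**Notations:** We write $\|\cdot\|$ for the Euclidean or operator norm, and $\wedge,\vee$ for minimum and maximum. The symbols $\widetilde O,\widetilde\Omega$ hide logarithmic factors and constants depending on $p$.

We use the assumptions of Liu, Zhang and Zhou (2023), with initial point $0\in\mathbb R^d$.

**(1) Finite gap:** $F(0)-\inf F\le\Delta$.

**(2) Unbiased gradients:** $\mathbb E[\nabla f(x,\Xi)]=\nabla F(x)$ for all $x$.

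**(3) Bounded $p$th moment:** $\mathbb E\|\nabla f(x,\Xi)-\nabla F(x)\|^p\le\sigma^p$ for all $x$.

**(4) Smooth losses:** $\nabla f(\cdot,\Xi)$ is $L$-Lipschitz almost surely.

Throughout, $\epsilon\le\frac14(\sigma\wedge\sqrt{L\Delta})$. An *$(n,R)$-algorithm* is a randomized procedure with access to $n$ independent samples. It evaluates $f(x,\Xi_i)$ and $\nabla f(x,\Xi_i)$ at up to $R$ adaptively chosen pairs $(x,i)$ and outputs a point $\hat x$.

We use two standard facts. The second follows from the von Bahr–Esseen inequality in Hilbert space and the geometric median of means (Minsker, 2015).

**Fact 1.** $F(y)\le F(x)+\langle\nabla F(x),y-x\rangle+\frac L2\|y-x\|^2$.

**Fact 2.** If $\mathbb E\|Z-\mathbb EZ\|^r\le s^r$ with $r\in(1,2]$, then $O\big((1+(s/\alpha)^{\frac r{r-1}})\log\frac2\delta\big)$ fresh samples suffice to estimate $\mathbb EZ$ within $\alpha$ with probability $1-\delta$.

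## 3 Algorithms and Results

### 3.1 Acceleration by Reusing Samples

The algorithm relies on a mean estimator whose samples can be reused.

**Lemma 3.** *Suppose $k$ functions $q(\Xi)\in\mathbb R^d$ are chosen one at a time, each depending on the earlier answers. Assume $\|q\|\le b$ and $\mathbb E\|q-\mathbb Eq\|^2\le v$. For $\alpha\le b$, there is an estimator that uses*
$$\widetilde O\big(v/\alpha^2+b\sqrt{dk}/\alpha\big)$$
*samples and, with probability $1-\delta$, returns every mean within $\alpha$.*

Let $K=\lceil11L\Delta/\epsilon^2\rceil$. For each power of two $u\le K$, let $\mathcal M_u$ be a mean estimator of accuracy $\epsilon/(8\log_22K)$ with its own samples. It is the cheaper of two options: Lemma 3, or Fact 2 with fresh samples for each query.

> **Algorithm 1** Normalized Gradient Descent with Multi-Scale Sample Reuse
>
> Set $x_0=0$, and let $d_0$ estimate $\nabla F(0)$ within $\epsilon/8$ by Fact 2.
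>
> **for** $t=0$ **to** $K-1$ **do**
>
> 1. If $t\ge1$, let $u$ be the largest power of two dividing $t$, and set $d_t=d_{t-u}+\mathcal M_u[\nabla f(x_t,\cdot)-\nabla f(x_{t-u},\cdot)]$.
> 2. If $\|d_t\|\le3\epsilon/4$, return $x_t$.
> 3. Set $x_{t+1}=x_t-\frac{\epsilon}{4L}\frac{d_t}{\|d_t\|}$.

The dyadic differences follow the tree-based variance reduction of Arora et al. (2023). Short differences are numerous but small, which favors reuse. Long differences are large but few, which favors fresh samples.

**Theorem 4.** *Under Assumptions (1)–(4), Algorithm 1 returns $\hat x$ with $\|\nabla F(\hat x)\|\le\epsilon$ with probability at least $1-\delta$. It uses $n=\widetilde O(\mathcal N)$ samples and $O(nK)$ gradient evaluations.*

### 3.2 A Matching Lower Bound in Every Dimension

**Theorem 5.** *Let $p\in(1,2]$, $d\ge1$ and $L\Delta\le\sigma^2$. Suppose an $(n,R)$-algorithm achieves $\|\nabla F(\hat x)\|\le\epsilon$ with probability at least $2/3$ on every problem in $\mathbb R^d$ satisfying Assumptions (1)–(4). Then*
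$$n\ge\frac{c_p\,\mathcal N}{\log^C(3RQ)},$$
*where $c_p>0$ depends only on $p$ and $C$ is absolute.*

If $L\Delta>\sigma^2$, the theorem applies with $\Delta$ replaced by $\sigma^2/L$, so the dependence on $d$ and $\epsilon$ is unchanged. Solving $n=\mathcal N$ for $\epsilon$ gives the rate
$$\frac{\sigma}{n^{\frac{p-1}p}}+\Big(\frac{L\Delta\sigma}n\Big)^{1/3}\Big(1\wedge\frac dn\Big)^{\frac{p-1}{3p}}.$$
For example, take $p=2$ and $d=1/\epsilon$. Both earlier benchmarks equal $\epsilon^{-3}$, while the true sample complexity is $\widetilde\Theta(\epsilon^{-7/3})$.

## 4 Theoretical Analysis

This section proves Theorem 5. The lemmas are proved in Appendix B, and Theorem 4 is proved in Appendix C.

The hard instance asks the algorithm to solve about $k$ mean-estimation problems of accuracy $\alpha$ in a row. Every useful answer is correlated with the samples that produced it. Once the accumulated correlation of a sample is large, that sample stops carrying signal. This forces the algorithm to spend $k/\alpha^2$ samples.

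Three difficulties arise.

1. Storing all past answers would cost too many dimensions. We store one encrypted score for each member of a finite population, and overwrite the same coordinates repeatedly.
2. Centering the scores at the true mean would leak that mean. We let the algorithm declare the center and penalize it for errors.
3. The algorithm can manipulate the scores of the samples it has seen. Large penalties are therefore carried by rare samples, which are consulted once every $\sqrt k$ steps on a longer length scale.

The outcome is the following statement.

**Proposition 6.** *There is an absolute constant $C_0$ such that the following holds. Let $k=T^2$ for an integer $T$, and let*
$$0<\alpha\le1/k,\qquad\Lambda\ge\log(3R/\alpha),\qquad T\ge B:=C_0\Lambda^5.$$
*There are a distribution $\mathcal D_0$ on a finite set, a fixed function $h_0$ and random functions $h_i$, in dimension at most $Bk/\alpha^2$. Put $G=h_0+\mathbb E_{i\sim\mathcal D_0}h_i$. For every $(k/(B\alpha^2),R)$-algorithm, with probability at least $0.9$:*

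*(a) $h_0$ and all $h_i$ are $B/2$-smooth, $\|\nabla h_i\|\le B$ for $i\neq0$, and $G(0)-\inf G\le Bk\alpha$;*

*(b) the output satisfies $\|\nabla G(\hat x)\|>\alpha/B$.*

**Conventions.** The indices $i$ are called *users*, and a bar denotes expectation over $i\sim\mathcal D_0$. We fix a small absolute constant $\eta$ and choose $C_0$ last. The constants in expressions such as $O(\eta)$ and $O(\eta/T)$ do not depend on $\eta$.

Fix a smooth nondecreasing function $\mathsf s$ with $\mathsf s(x)=0$ for $x\le1/4$ and $\mathsf s(x)+\mathsf s(1-x)=1$. A $C^2$ map is *tame* if its values and first two derivatives are $O(1)$. It is *wild* if its values are $O(1)$ and its first two derivatives are $O(2^l)$, where $l$ is an integer of order $\Lambda^2$ with a large enough constant.

### 4.1 From Programs to Landscapes

A memory $X$ consists of $O(1)$ vector blocks. Each block has a *radius*, which is $40$ for state blocks and $2$ for choice blocks. It also has a *scale*, which is $1$ for small blocks and $T$ for large blocks. We say $X$ is *in range* if no block's norm exceeds its radius by more than $1$.

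A *program* is a periodic sequence of families $H_s=(H_{s,i}(X))_i$, with durations $T_s\in\{1,T\}$ and gains $|\gamma_s|\le\alpha T_s$. We require that:

- $H_{s,i}$ is a tame function plus $T$ times a tame function of the large blocks;
- $(H_{s+1,i}-H_{s,i})/T_s$ is tame.

Transition $s$ *succeeds at $X$* if some set of blocks of scale at most $T_s$, possibly empty, has two properties when the other blocks are held fixed. First, $\bar H_{s+1}$ is concave in these blocks while they are in range. Second, it reaches at least $\bar H_s(X)+\gamma_s$ at some values of these blocks within their radii.

**Lemma 7.** *Suppose $\bar\gamma:=\sum\gamma_s/\sum T_s\ge e^{-O(\Lambda)}$, with sums over one period. There are a fixed $O(1)$-smooth $h_0$ and functions $h_i$ that are $O(\Lambda^2)$-smooth and $O(\Lambda)$-Lipschitz, in dimension $\dim X+1$, such that:*

*(i) each point determines a memory $X$ and a transition $s$, and $h_i$ is computed there from $H_{s,i}$ and $H_{s+1,i}$;*

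*(ii) $G(0)-\inf G\le\sup_{s,X}\bar H_s(X)-\bar H_0(0)+2\sum|\gamma_s|$;*

*(iii) $\|\nabla G\|=\Omega(\bar\gamma/\Lambda)$, unless $X$ is in range and transition $s$ fails at $X$.*

Our updates will be wild. The next lemma lets us perform them in tame steps.

**Lemma 8.** *For every $m$ there are $m'=O(ml)$, an open set $\mathcal U\subset\mathbb R^{m'}$, and the following maps:*

- *a tame $\Phi:\mathbb R^m\to\mathbb R^{m'}$ with $\|\Phi\|\le2$;*
- *a map $P:\mathcal U\to\mathbb R^m$ whose first two derivatives are $O(1)$;*
- *tame $\chi_\pm:\mathbb R^{m'}\to[0,1]$ supported in $\mathcal U$, with $\chi_+=1$ wherever $\chi_->0$.*

*They satisfy $P(\Phi(x))=x$ and $\chi_-(\Phi(x))=1$ for $\|x\|\le100\cdot2^l$.*

**Map steps.** Let $V,V'$ be tame families, and let $\Psi$ be a tame map with $\|\Psi\|\le40$. A *map step along $\Psi$* is the pair of transitions
$$V(x)\ \to\ V'(y)-\mathrm{Pen}(y-\Psi(x))\ \to\ V'(y).$$
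Here $y$ is a state block not currently in use. The function $\mathrm{Pen}\ge0$ is tame and equals $C\|\cdot\|^2$ on the ball of radius $100$. For large $C$, the first transition succeeds with gain $\gamma$ whenever $\bar V'(\Psi(x))\ge\bar V(x)+\gamma$. The second always succeeds with gain $0$.

**Magnification.** Let $V$ be tame and supported in the ball of radius $100$, with $\bar V\ge0$. To *magnify* $V$, take map steps through the families
$$\chi_-(y)\,V(2^{-j}P(y)),\qquad j=0,\dots,l.$$
The first step is along $\Phi$, and the others are along $y\mapsto\chi_+(y)\Phi(2P(y))$. All succeed with gain $0$. Indeed, if the current value is positive, then the map preserves the decoded point and makes $\chi_-=1$. Otherwise we use $\bar V\ge0$.

**Rounds.** A *round* is specified by families $V(x)$, $V^1(x,a)$, $V^2(x,a,b)$, $V'$ and a wild map $\mathcal T(x,a,b)$ with $\|\mathcal T\|\le40$. Here $x$ occupies at most three state blocks, and $a,b$ are choices. The *domain* is the set where no argument's norm exceeds its radius by more than $2$.

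We require $V$ and $V'$ to be tame, with $\bar V'\ge0$. On the domain we require that:

- $V^1$ is tame, and $\bar V^1$ is nonnegative and concave in $a$;
- $V^2$ is wild and tame in $b$, and $\bar V^2$ is nonnegative and concave in $b$.

Multiply $V^1$ and $V^2$ by one cutoff $\mathsf s(\text{radius}+2-\text{norm})$ for each argument. The round then proceeds as follows.

1. Pass from $V(x)$ to $V^1(x,a)$, with a specified gain $\gamma$.
2. Magnify $V^1$. This ends at $\chi_-(y)V^1(x,a)$, where now $(x,a)=2^{-l}P(y)$.
3. Pass to $\chi_-(y)V^2(x,a,b)$, with gain $-\alpha/100$.
4. Magnify this function of $(y,b)$, using a new variable $y'$ and gates $\chi'_\pm$.
5. Take a map step to $V'$ along $y'\mapsto\chi'_+(y')\chi_+(y)\mathcal T(x,a,b)$, with gain $-\alpha/100$.

The factors $2^{-l}$ make all these functions tame. A round has $O(l)$ transitions, and only steps 1, 3 and 5 can fail. Steps 3 and 5 succeed automatically if a gate or cutoff of the current function vanishes. Otherwise the following conditions at the decoded point, stated without cutoffs, suffice for the three steps respectively:
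$$\max_{\|a\|\le2}\bar V^1(x,a)\ge\bar V(x)+\gamma,\tag{R1}$$
$$\max_{\|b\|\le2}\bar V^2(x,a,b)\ge\bar V^1(x,a)-\alpha/100,\tag{R2}$$
$$\bar V'(\mathcal T(x,a,b))\ge\bar V^2(x,a,b)-\alpha/100.\tag{R3}$$

### 4.2 Encrypted Records

There are $N=\lceil k/(\eta\alpha)^2\rceil$ *ordinary users*, forming $I_1$, and $N$ *auditors*, forming $I_2$. The distribution $\mathcal D_0$ is uniform within each set, and $\mathcal D_0(I_2)=1/T$.

Write $\mathrm{av}_1,\mathrm{av}_2$ for averages over the two sets. Below we give only population functions, which are affine in these averages. The function of user $i$ is obtained by replacing $\mathrm{av}_r\,x$ with $x_i\mathbb 1\{i\in I_r\}/\mathcal D_0(I_r)$.

**Labels.** A *record* is a list of $O(N)$ numbers, stored to precision $\varepsilon_0=1/\lceil\alpha^{-10}\rceil$. A *label* is a string of $M=\Theta(N\Lambda)$ bits, with $M\ge N\Lambda$.

Each family of labels has its own uniformly random permutation $\Pi$. A record is encrypted as $\Pi(\text{record},\text{nonce},0\cdots0)$, where the last two fields have $\lceil C\Lambda\rceil$ bits each. A label that does not decrypt to a well-formed record holds the *default record* of its family.

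**States.** Fix a code that maps labels to unit vectors in $\mathbb R^{M_0}$ with pairwise distances at least $1$, where $M_0=CM$ for a large integer $C$. A *state* is a triple $v=(\rho,y_0,y_1)\in\mathbb R^{1+2M_0}$. Let $\ell_j$ be the label whose codeword is nearest to $y_j$, and put
$$\kappa_j=\mathsf s\big(1-9\|y_j-\mathrm{code}(\ell_j)\|^2\big),$$
$$\omega_0=\mathsf s(1-\rho)\kappa_0,\qquad\omega_1=\mathsf s(\rho)\kappa_1,\qquad\omega_*=1-\omega_0-\omega_1.$$
The gate $\kappa_j$ vanishes near every point where $\ell_j$ changes. Hence a bounded function of the labels, multiplied by the corresponding gates, is tame.

A state can mix only two labels, whereas interpolation on a grid usually needs many. The next lemma makes two enough.

**Lemma 9.** *For $m,R\ge2$ there is a random smooth map $\Gamma:\mathbb R^m\to\mathbb R^m$ whose first two derivatives are at most $(mR)^{O(\log m)}$, with the following property. Call $x$ regular if $\|\Gamma(x)-x\|_\infty\le1$ and $\Gamma(x)$ has at most one non-integer coordinate. An algorithm that adaptively queries $\Gamma$ and its derivative at $R$ points queries only regular points with probability at least $0.99$.*

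Suppose an update rule assigns a record to each point in the domain of a round. For a point $x$ of the grid $\varepsilon_0\mathbb Z^m$, let $\mathrm{Next}(x)$ encrypt that record, or the default record if $x$ is outside the domain. Each grid point has its own independent nonce and coins, fixed once and for all.

For an arbitrary $x$, put $\lambda_z=\prod_j\mathsf s\big(1-|\Gamma(x/\varepsilon_0)_j-z_j|\big)$ for $z\in\mathbb Z^m$. These weights sum to one. With parity referring to the coordinate sum, define $\mathcal T(x)=(\rho,y_0,y_1)$ by
$$\rho=\sum_{z\text{ odd}}\lambda_z,\qquad y_j=\sum_{z\text{ of parity }j}\mathsf s(8\lambda_z)\,\mathrm{code}(\mathrm{Next}(\varepsilon_0z)).$$
At most $32$ grid points contribute to $y_0$ and $y_1$. Thus $\|\mathcal T\|\le40$, and $\mathcal T$ is wild.

If $x/\varepsilon_0$ is regular, at most two grid points contribute. They have opposite parities and lie within $2\varepsilon_0$ of $x$ in every coordinate. The slots hold their labels, and
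$$\kappa_0=1\text{ if }\rho\le\tfrac78,\qquad\kappa_1=1\text{ if }\rho\ge\tfrac18,\qquad\omega_*=0.\tag{1}$$

### 4.3 The Two Games

An *outer record* consists of a credit $\tau\in[-40,40]$ and scores $c_i\in[-1,1]\cup\{\dagger\}$. User $i$ is *dead* if $c_i=\dagger$, and *alive* otherwise. The default outer record is zero. Let $D$ be the dead fraction of $I_1$, and put $\psi=\mathrm{av}_2\,c^2$, with the convention $\dagger^2=1$.

Let $C_1=2\cdot10^5$. Fix a smooth function $\mathrm{cl}$ that is the identity on $[-C_1,C_1]$, with $0\le\mathrm{cl}'\le1$, $|\mathrm{cl}|\le C_1+1$ and bounded second derivative. Let $C_2$ be a sufficiently large absolute constant.

**The inner game.** Every outer label has its own inner game, with a separate family of labels at each level $t=0,\dots,T$. An inner record at level $t$ consists of:

- a credit $\beta$ with $|\beta|\le40t$;
- for each user, a *wear* $m_i\in[0,3]$;
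- for each user, an increment $r_i$ with $|r_i|\le C_1+44$, and with $|r_i|\le m_i$ if $m_i<3$.

User $i$ is *active* if $m_i<3$. The default record has $\beta=0$, $r=0$ and $m\equiv3$. At level $0$, every label holds the start record: $\beta=0$, $r=0$, and $m_i=3\cdot\mathbb 1\{c_i=\dagger\}$.

Each inner label $\ell$ has independent vectors $\mu(\ell),g_i(\ell)\sim N(0,I/M_0)$. The datum of user $i$ is
$$\xi_i(\ell)=\big(\alpha\mu(\ell)+g_i(\ell)\big)\,\mathbb 1\{i\text{ is active at }\ell\}.$$

For a state $v$, let $\beta(v)=\sum_j\omega_j\beta(\ell_j)$ and $r(v)=\sum_j\omega_jr(\ell_j)$, with sums over $j\in\{0,1\}$. Put $\varsigma_0=\mathsf s(2-8\rho)$ and $\varsigma_1=\mathsf s(8\rho-6)$, and define the wear of $v$ by
$$3-m_i(v)=\sum_j\varsigma_j\kappa_j\big(3-m_i(\ell_j)\big)+(1-\varsigma_0-\varsigma_1)\kappa_0\kappa_1\Big(3-\max_jm_i(\ell_j)\Big).$$
If $\varsigma_0>0$ then $\rho<1/4$, and if $\varsigma_1>0$ then $\rho>3/4$. It follows that mixing never reduces wear:
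$$m_i(v)\ge\sum_j\omega_jm_i(\ell_j)+3\omega_*,\qquad m_i(v)\ge m_i(\ell_j)\ \text{ whenever }\omega_j>0.\tag{2}$$

The choices in an inner round are answers $a=(a_0,a_1)\in\mathbb R^{2M_0}$ and declared centers $(\theta_0,\theta_1)=10b$. Put
$$z_{ij}=\langle a_j,\xi_i(\ell_j)\rangle/\alpha,\qquad e_{ij}=\big(\mathrm{cl}(z_{ij})-\theta_j\big)\mathbb 1\{i\text{ is active at }\ell_j\}.$$
The update rule is
$$\beta'=\beta(v)+\sum_j\omega_j\theta_j,\qquad r_i'=r_i(v)+\sum_j\omega_je_{ij},\qquad m_i'=3\wedge\Big(m_i(v)+\sum_j\omega_j|e_{ij}|\Big).$$
We round wear upward and all other entries toward zero. By (2) and $|e_{ij}|\le C_1+41$, the result is a well-formed record.

Round $t$ leads from $U_t$ to $U_{t+1}$, with $\gamma=0.45\alpha$ and
$$\bar U_t=\alpha\big[C_2T+\beta(v)-40(2T-t)\,\mathrm{av}_1m(v)+240TD\big],$$
$$\bar U_t^1=\bar U_t+\alpha\Big[20\,\mathrm{av}_1m(v)+\sum_j\omega_j\,\mathrm{av}_1z_{\cdot j}\Big],$$
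$$\bar U_t^2=\bar U_t+\alpha\Big[40\,\mathrm{av}_1m(v)+\sum_j\omega_j\Big(\theta_j-80T\,\mathrm{av}_1\sqrt{e_{\cdot j}^2+(\eta/T)^2}\Big)\Big].$$

The *inner program* starts at the constant $C_2T\alpha$. It takes a map step of gain $0$ to $U_0$, along a constant map whose value is a state with $\rho=0$ and $\kappa_0=1$. It then runs the $T$ rounds. It uses small blocks and duration $1$, except that its last map step writes to a large block and has duration $T$.

**The outer game.** For an outer label put $w=T(C_2+\tau-1000\psi)$. For an outer state $v$, stored in a large block, put $\bar W(v)=\alpha\sum_j\omega_jw(\ell_j)$.

A period begins by running the inner programs $H^{\ell_0},H^{\ell_1}$ side by side on disjoint blocks:
$$H_s=TW(v)+\sum_j\omega_j\big(H_s^{\ell_j}-C_2T\alpha\big)+\omega_*\sum_{s'<s}\gamma_{s'}.$$
A transition of this sequence succeeds if both inner transitions do. The sequence starts at $TW(v)$. It ends at $TV$, where $V$ is a tame function of $v$ and the two final inner states.

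One outer round follows, with choices $a\in\mathbb R^2$ and $\theta=10b\in\mathbb R^2$. We describe a single slot and drop the index $j$. Let $(\tau,c)$ be its outer record, and let $(\beta,r,m)$ be given by its final inner state. Put $q_i=\mathsf s(m_i-2)$ for alive users and $q_i=0$ for dead users.

The *committed record* of the slot has credit $\tau+\beta/k$. Dead users stay dead. An alive user dies with probability $q_i$. Otherwise its score becomes $c_i+r_i-\theta$, and it dies if this number leaves $[-1,1]$.

Let $\varpi(a)$ and $\mathrm{ki}(a)$ be mollifications, at scale $\eta/T$, of $0\vee(a\wedge1)$ and of $\operatorname{dist}(a,[0,1])$. The outer update mixes five records:

- the committed record of slot $j$, with weight $(1-1/T)\omega_j\varpi(a_j)$;
- the old record of slot $j$, with weight $(1-1/T)\omega_j(1-\varpi(a_j))$;
- the zero record, with the remaining weight.

The new credit is the weighted average of the five credits. Each user independently draws one of the five records according to these weights and takes its score from there.

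Put $Z=\beta/T-1000T\,\mathrm{av}_2q$. Let $\psi^+$ be the average over auditors of $q_i+(1-q_i)(\mathrm{cl}(c_i+r_i)-\theta)^2$, with dead auditors contributing $1$. Define
$$w^1=w-\tau+1000\psi+aZ-1040T\,\mathrm{ki}(a),$$
$$w^2=C_2T+(T-1)\big[\tau+\varpi\beta/k-1000\big((1-\varpi)\psi+\varpi\psi^+\big)\big].$$
The outer round leads from $V$ to $W$, with $\gamma=-\alpha/5$ and
$$\bar V^1=\alpha\Big[\sum_j\omega_jw_j^1+\omega_*C_2T\Big],\qquad\bar V^2=\alpha\Big[\sum_j\omega_jw_j^2+\omega_*C_2T\Big].$$
We run it on large blocks with duration $T$, and multiply all its functions and gains by $T$. Its last map step writes to the original block of $v$, which closes the period.

**Lemma 10.** *With probability at least $0.99$, every inner label satisfies*
$$\tfrac12\le\|\mu\|\le2,\qquad\sum_i\langle a,g_i\rangle^2\le9\|a\|^2\ \text{ for all }a.\tag{3}$$
*On this event, all rounds meet the requirements of Section 4.1, and $\bar H_s\le O(k\alpha)$. Moreover, every inner round satisfies (R1) and (R2). It satisfies (R3) at regular points where the cutoffs are positive.*

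**Lemma 11.** *Fix an $(\eta k/\alpha^2,R)$-algorithm, and regard its output as one more query. With probability at least $0.95$, (3) holds and the outer round satisfies (R1) and (R2) at every queried point. It also satisfies (R3) at every regular queried point where the cutoffs are positive.*

### 4.4 Proof of the Lower Bound

**Proof of Proposition 6.** One period has total gain $(0.43-0.22)T\alpha$ and duration $O(Tl)$. Hence $\bar\gamma=\Omega(\alpha/\Lambda^2)$. Two nested magnifications bring the dimension to $O(M_0l^2)=O(\Lambda^5k/\alpha^2)$. Since $\bar H_0\ge0$, Lemmas 7 and 10 give (a).

An evaluation of $h_i$ uses $\Gamma$ at $O(1)$ points, and $\mathrm{Next}$ does not depend on $\Gamma$. Use one copy of $\Gamma$ for inner rounds and one for outer rounds. Apply Lemma 9 to each, with budget $O(R)$ and all other randomness fixed. With probability at least $0.98$, all relevant points are regular.

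Together with Lemmas 10 and 11, this shows that, with probability at least $0.9$, the output is out of range or its transition succeeds. Lemma 7 then gives $\|\nabla G(\hat x)\|=\Omega(\alpha/\Lambda^3)$, which is (b). ∎

**Proof of Theorem 5.** We may always add coordinates on which the losses do not depend.

*The term $N_0$.* In one dimension, let $f(x,\Xi)=\frac L2x^2-\Xi x$. Let $\Xi=\pm2\epsilon/\pi_0$ with probability $\pi_0=(4\epsilon/\sigma)^{p/(p-1)}$, where the sign is fixed but unknown, and let $\Xi=0$ otherwise. Assumptions (1)–(4) hold, and no point is $\epsilon$-stationary for both signs. If $n\le1/(10\pi_0)$, all samples vanish with probability at least $0.9$. The success probability is then at most $0.55$ for one of the signs. Thus $n=\Omega(N_0)$.

*The second term.* Put $d'=d\wedge Q$, $\Lambda=\log(3RQ)$, and
$$\pi=\Big(\frac{d'}Q\Big)^{\frac p{2p-1}},\qquad\alpha_0=(\pi N_0)^{-\frac{p-1}p},\qquad\alpha=2B^2\alpha_0,\qquad k_0=\frac{L\Delta}{\sigma^2}\cdot\frac{\pi^{2/p-1}}\alpha.$$
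The second term of $\mathcal N$ equals $d'/\pi$. We have $k_0\alpha\le1$ and $k_0\alpha/\alpha_0^3=d'\ge1$, so $\alpha_0\le1$. Also $\alpha\ge\epsilon/\sigma\ge1/Q$.

If $k_0<4B^2$, then $d'=2B^2k_0/\alpha_0^2\le8B^4\pi N_0$, and the first part suffices.

Otherwise, apply Proposition 6 with $T=\lfloor\sqrt{k_0}\rfloor$. Its dimension is at most $Bk_0/\alpha^2=d'/(8B^5)\le d$. Draw $\Xi$ from $\mathcal D_0$ with probability $\pi$, and set $\Xi=\bot$ otherwise. With $h_\bot=0$ and $r=\sigma\pi^{-1/p}/(2L)$, define
$$f(x,\Xi)=\frac{Lr^2}B\big[\pi h_0(x/r)+h_\Xi(x/r)\big],\qquad\text{so that}\qquad F(x)=\frac{\pi Lr^2}BG(x/r).$$

On the event (a), the losses are $L$-smooth. The noise has $p$th moment at most $(2Lr)^p\pi=\sigma^p$, and the gap is at most $\pi Lr^2k\alpha\le\Delta$. On the event (b), $\|\nabla F(\hat x)\|>\pi Lr\alpha/B^2=\epsilon$.

Suppose $n\le k/(100B\alpha^2\pi)$. By Markov's inequality, with probability at least $0.99$, at most $k/(B\alpha^2)$ samples differ from $\bot$. The other samples give a known function. Hence the algorithm fails with probability at least $0.89$ on some admissible instance. Since $k\ge k_0/4$, success requires $n\ge d'/(3200B^7\pi)$. ∎

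## 5 Open Questions

Several limitations remain. First, the lower bound loses powers of $\log R$. It gives the same exponents for $R=\exp(\epsilon^{-o(1)})$, but it does not cover algorithms that inspect each loss everywhere. We do not know whether such algorithms need fewer samples.

Second, when $L\Delta\gg\sigma^2$, our bounds differ by a power of $L\Delta/\sigma^2$. Third, Algorithm 1 saves samples by making more gradient evaluations, and the optimal trade-off between the two is unknown. Finally, the algorithm needs the problem parameters, and we have not optimized the logarithmic factors.

## A Technical Tools

The first tool combines the matrix deviation inequality with Dudley's bound (Vershynin, 2018, Chapters 8 and 9). In infinite dimension, one first projects the compact set onto a large finite-dimensional subspace.

**Lemma 12.** *Let $\mathcal S$ be a compact set of radius $O(1)$ in a real Hilbert space. Suppose its covering number at each scale $s\le1$ is at most $(C2^l/s)^{Cm}$. For every $c_0\in(0,1)$ there is a linear map $A$ into dimension $O(ml/c_0^2)$ with $\big|\|Ax\|-\|x\|\big|\le c_0$ on $\mathcal S$.*

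The second is Kashin's representation (Lyubarskii and Vershynin, 2010). Feldman et al. (2017) used it to reduce vector means to scalar ones.

**Lemma 13.** *There is an absolute constant $C$ such that, for every $d$, some $d\times2d$ matrix $U$ with $\|U\|\le1$ has the following property. Every $z\in\mathbb R^d$ equals $Uc(z)$ for a vector with $\|c(z)\|_\infty\le C\|z\|/\sqrt d$.*

We take $c(z)$ to be the such vector of least Euclidean norm, which makes it measurable in $z$.

## B Missing Proofs in Section 4

### B.1 Proof of Lemma 7

The coordinates are a time $t\in\mathbb R$ and the blocks multiplied by their scales. Let $t_0=0$ and $t_{s+1}=t_s+T_s$ for $s\in\mathbb Z$. Put $\lambda=\mathsf s^q$ with $q=\lceil C\Lambda\rceil$. Considering the cases $\mathsf s\ge1/2$ and $\mathsf s<1/2$ gives
$$0\le\lambda'\le O(q)(\lambda+2^{-q}).$$

For $t\in[t_s,t_{s+1}]$, evaluate $\lambda$ at $(t-t_s)/T_s$ and set
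$$h_i=-(1-\lambda)H_{s,i}-\lambda H_{s+1,i}+\vartheta(t),\qquad\vartheta(0)=0,\quad\vartheta'=\lambda'\gamma_s/T_s-\bar\gamma.$$
The function $\vartheta$ is periodic and bounded by $2\sum|\gamma_s|$. Let
$$h_0=C'\sum_{\text{blocks}}\text{scale}\cdot(\text{norm}-\text{radius})_+^2.$$
The chain rule gives the smoothness and Lipschitz bounds, and (i) and (ii) follow directly.

The gradient of $h_i$ in the block coordinates is $O(1)$. So for a large constant $C'$, we have $\|\nabla G\|\ge1$ whenever $X$ is out of range.

Now suppose that $X$ is in range and that transition $s$ succeeds, with witness $X^*$. Let $\varepsilon=\|\nabla G\|$. The derivative of $h_0$ toward $X^*$ is nonpositive, and $X^*$ is at distance $O(T_s)$ in the scaled coordinates. Hence
$$\lambda\langle\nabla\bar H_{s+1}(X),X^*-X\rangle\le O(\varepsilon T_s).$$
Put $E=\bar H_s(X)+\gamma_s-\bar H_{s+1}(X)$. Concavity gives $\lambda E\le O(\varepsilon T_s)$, and tameness gives $E\le O(T_s)$. Therefore
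$$-\varepsilon\le\partial_tG=\lambda'E/T_s-\bar\gamma\le O(q)(\varepsilon+2^{-q})-\bar\gamma.$$
This proves (iii). ∎

### B.2 Proof of Lemma 8

Let $\varrho=100\cdot2^l$. Define $\phi(x)=e^{\mathrm i\langle\cdot,x\rangle}$ in the complex space $L^2(N(0,I_m))$, regarded as a real Hilbert space. Then
$$\|\phi(x)-\phi(x')\|^2=2-2e^{-\|x-x'\|^2/2},\qquad\|D\phi(x)h\|=\|h\|.$$
All derivatives of $\phi$ up to order four have norm $O(1)$.

Let $\mathcal S$ consist of the values of $\phi$, their differences, and its derivatives of order at most three in unit directions, over the ball of radius $\varrho+3$. Apply Lemma 12 with a small constant $c_0$, and put $\Phi=A\phi$.

On this ball, $\|\Phi\|\le2$, the first three derivatives of $\Phi$ are $O(1)$, and $\|D\Phi\,h\|\ge\|h\|/2$. Moreover,
$$\|\Phi(x)-\Phi(x')\|\ge c\,(\|x-x'\|\wedge1).$$
For nearby points this follows from Taylor's theorem. For the other pairs it follows from the distance formula, because $c_0$ is small.

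For a small constant $r_0$, let $\mathcal U$ be the open $r_0$-neighborhood of the image of the ball of radius $\varrho+1$. Suppose $\|y-\Phi(x_0)\|<r_0$ with $\|x_0\|\le\varrho+1$. Every minimizer of $\|y-\Phi(x)\|^2$ over the large ball lies within $2r_0/c$ of $x_0$. On that neighborhood the Hessian is at least $I/4$. So the minimizer $P(y)$ is unique and interior.

Apply the implicit function theorem to $D\Phi(x)^\top(\Phi(x)-y)=0$. It shows that $P$ is smooth and that its first two derivatives are $O(1)$. Clearly $P(\Phi(x))=x$.

On $\mathcal U$, define
$$\chi(y)=\mathsf s\big(1-2\|y-\Phi(P(y))\|^2/r_0^2\big)\,\mathsf s\big(\varrho+1-\|P(y)\|\big).$$
Its support is a compact subset of $\mathcal U$, so its extension by zero is tame. Take $\chi_-=\mathsf s(\chi)$ and $\chi_+=\mathsf s(4\chi)$. Finally, multiply $\Phi$ by $\mathsf s(\varrho+3-\|x\|)$ to make it tame on all of $\mathbb R^m$. ∎

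### B.3 Proof of Lemma 9

*A planar map.* We first build a smooth map $\Theta$ of the unit square into itself that is the identity near the boundary. Call a point *singular* if its image lies in $(\frac14,\frac34)^2$.

Let $R'=4Rm^2$, $J=R'+1$ and $w_0=1/(200R')$. Set $\zeta_0=\zeta_1=0$, and let $\zeta_2,\dots,\zeta_{J+1}$ be independent and uniform on $[0,1]$. For $s\in[j,j+1]$, put
$$\zeta(s)=\zeta_j+\mathsf s(s-j)(\zeta_{j+1}-\zeta_j),\qquad w(s)=1-(1-w_0)\mathsf s(s).$$
On the rectangle $[0,J+1]\times[-1,3]$, define
$$Y(s,r)=1-\mathsf s(J+1-s)\Big[1-\exp\Big(2\pi\mathrm i\,\mathsf s\Big(\frac{r-\zeta(s)}{w(s)}\Big)\Big)\Big].$$
Then $|Y|\le1$. Equality holds unless $s>J$ and $0<r-\zeta(s)<w_0$.

Identify the rectangle affinely with $[\frac13,\frac23]^2$. On this inner square put $\Theta=o+0.4Y$, where $o=(\frac12,\frac12)$.

Near the boundary of the inner square, $Y$ agrees with a fixed circle-valued function. It is $e^{2\pi\mathrm i\mathsf s(r)}$ near the left side and $1$ near the other sides. After conjugating $Y$ if necessary, its winding number is one. Hence there is a fixed smooth extension of $\Theta$ to the surrounding frame that takes values in $\{y\in[0,1]^2:|y-o|>0.36\}$ and is the identity near the outer boundary.

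Every singular point therefore lies in the thin strip with $s>J$. The first two derivatives of $\Theta$ are polynomial in $R'$.

Consider $R'$ adaptive queries, and reveal $\zeta_0,\dots,\zeta_j$ before query $j$. A query with $s\le j+1$ depends only on $\zeta_0,\dots,\zeta_{j+1}$. If $s>j+1$, then $\zeta(s)$ is a convex combination of unrevealed variables and has density at most $2$. The query then misses the closed strip except with probability $2w_0$, and $Y$ is locally constant when it misses.

Compare the true oracle with one that always returns this constant for $s>j+1$. A union bound shows that no singular point is queried, except with probability $2w_0R'=0.01$.

*Higher dimension.* Extend the displacement $\Theta-\mathrm{id}$ periodically to $\mathbb R^2$. It is smooth and vanishes when either coordinate is an integer. Pad $m$ to a power of two with zero coordinates, and define $\Gamma$ recursively, starting from the identity in dimension one.

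Given the outputs $x',x''$ on the two halves, add the planar displacement of every pair $(x'_j,x''_{j'})$ to those two coordinates, all simultaneously. Then apply $x\mapsto\lfloor x\rfloor+\mathsf s(x-\lfloor x\rfloor)$ to every coordinate.

Suppose each half has at most one non-integer coordinate. Then at most one pair moves. If that pair is not singular, one of its coordinates becomes an integer. Every coordinate stays in its original closed unit interval.

One evaluation of $\Gamma$ uses at most $4m^2$ planar evaluations. There are $O(\log m)$ layers, each with derivatives $(mR)^{O(1)}$. This proves the lemma. ∎

### B.4 Proof of Lemma 10

Standard bounds for Gaussian vectors and matrices show that (3) fails at a given label with probability $e^{-\Omega(M_0)}$. There are at most $(T+1)4^M$ inner labels, so a union bound applies.

For an answer with $\|a\|\le4$, put $\zeta_i=\langle a,g_i\rangle/\alpha$. Active users have $z_i=\langle a,\mu\rangle+\zeta_i$. By (3),
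$$|\langle a,\mu\rangle|\le8,\qquad\sum_i\zeta_i^2\le144/\alpha^2,\qquad\mathrm{av}_1|\zeta|\le12\eta/T.\tag{4}$$

*Requirements on rounds.* The terms $\alpha z_{ij}=\langle a_j,\xi_i\rangle$ are tame in $a$ on the domain. Every other term of a user's function has size $O(T^2\alpha)=O(1)$, including the auditors' weight $T$. The smoothing at scale $\eta/T$ in $U_t^2$ and in $\mathrm{ki}$ contributes second derivatives $O(T^2\alpha/\eta)=O(1)$.

The remaining derivatives of $U_t^2$ and of the outer $V^2$ are polynomial in $1/\alpha$. Concavity is clear from the formulas. By (4), the population functions $\bar U_t,\bar U^1_t,\bar U^2_t,\bar W,\bar V^1,\bar V^2$ lie in $[0,O(T\alpha)]$ when $C_2$ is large. Hence $\bar H_s\le O(k\alpha)$.

*Conditions (R1) and (R2).* Let $\delta_j$ be the inactive fraction of $I_1$ at $\ell_j$. By (2) and (4),
$$\omega_*+\sum_j\omega_j\delta_j\le\tfrac13\mathrm{av}_1m(v),\qquad\big|\mathrm{av}_1z_{\cdot j}-\langle a_j,\mu(\ell_j)\rangle\big|\le8\delta_j+O(\eta).$$
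Taking $a_j=\mu(\ell_j)/\|\mu(\ell_j)\|$ gives $\bar U_t^1-\bar U_t\ge\alpha(\frac12-O(\eta))$, which proves (R1).

For an arbitrary $a$, take $\theta_j=\langle a_j,\mu(\ell_j)\rangle$. Then $\|b\|\le1$ and $|e_{ij}|\le|\zeta_i|$. So (4) gives $\bar U_t^2-\bar U_t^1\ge-O(\eta\alpha)$, which proves (R2).

*Condition (R3).* The exact update satisfies $m_i'\le m_i(v)+\sum_j\omega_j|e_{ij}|$. Substituting it into the formula for $\bar U_{t+1}$ gives at least $\bar U_t^2$.

The exact update is also $O(1/\alpha)$-Lipschitz. At a regular point, the records of both contributing grid points are therefore within $O(\sqrt{M_0}\,\varepsilon_0/\alpha)\le\alpha^2$ of it in every entry. By (1), the same holds for the credit and wear of the new state. The resulting loss is $O(T\alpha^3)\le\alpha/100$. ∎

### B.5 Proof of Lemma 11

**Step 1: An ideal process.** Condition on the maps $\Gamma$, the algorithm's coins, and the set $S$ of sampled users. Call the users outside $S$ *unseen*. We have $|S|\le\eta k/\alpha^2\le\eta N$. By Markov's inequality, except with probability $\eta$,
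$$|S\cap I_2|\le k/(T\alpha^2)\le\eta N/T.\tag{5}$$

An evaluation reads the credits, and the entries and data of one sampled user, at $O(1)$ labels. It also evaluates $\mathrm{Next}$ at $O(1)$ grid points. Call these objects *touched*, along with the states, answers and labels that they involve.

Sample the permutations lazily. Except with probability $O(R^2)2^{-C\Lambda}\le0.01$, the touched nonces are distinct and no label touched before being returned by $\mathrm{Next}$ decrypts correctly. We may therefore work with an ideal process that has two properties:

- A label not previously returned by $\mathrm{Next}$ holds the default record, or the start record at level $0$.
- Each new grid point receives a label chosen uniformly among the untouched ones.

Let $\mathcal V$ consist of the returned labels, together with the data $\xi_i$ and the coins of the users $i\in S$ at all touched objects. A user's entries are updated only from its own data, its own coins and the query. So $\mathcal V$ determines every query and every touched object.

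**Step 2: Unrolling the inner game.** Fix a touched final inner state, and walk backward from it at random. Choose slot $j$ with probability $\omega_j$, and stop with probability $\omega_*$. If the chosen label was created at a grid point, choose a slot of that grid point in the same way. Record the *move* $(\ell,a,\theta)$ in that slot, and continue from $\ell$. Stop at any label that was not created by $\mathrm{Next}$.

The walk has at most $T$ moves. Let $\Sigma[\cdot]$ denote the expected sum over these moves, and put
$$E=\Sigma[\langle a,\mu\rangle-\theta],\qquad E'=\Sigma\big[|\langle a,\mu\rangle-\theta|\big],\qquad\hat\zeta_i=\Sigma[\zeta_i].$$
The update rule gives $\beta=\Sigma[\theta]$ and $r_i=\Sigma[e_i]$. These identities hold up to rounding errors of at most $T\varepsilon_0$, which we absorb into the error terms below.

By (2), a user with final wear $m_i<3$ is active at every label the walk can reach, and satisfies $m_i\ge\Sigma[|e_i|]$. A user that is dead in the outer record has wear $3$ throughout.

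**Step 3: Concentration.** Put $\varphi(x)=\mathsf s(|x|)$, with $\varphi(\dagger+u)=1$. For $|u|\le2$, let $\phi_u(c)=c+u+3$ for alive users and $\phi_u(\dagger)=C_1+54$. For an outer record, define
$$\mathcal I(u)=\tau-50\,\mathrm{av}_2\varphi(c+u)-\frac{\alpha^2}k\sum_{i\in S}\phi_u(c_i).$$

We claim that, except with probability $0.01$, the following hold for all touched objects.

(a) Every move satisfies
$$\Big|\langle a,\mu\rangle-\alpha^2\sum_{i\in S\text{ active}}\zeta_i\Big|=O(\eta),$$
and $|\zeta_i|=O(\eta/T)$ for every unseen $i$.

(b) For every outer label and final inner state of its game, every $|u|\le2$, and $\phi(x)\in\{x^2,\varphi(x)\}$,
$$\frac1N\Big|\sum_{i\in I_2\setminus S\text{ alive}}\big[\phi(c_i+\hat\zeta_i+u)-\phi(c_i+u)\big]\Big|=O(\eta/T).$$

(c) Every outer label satisfies $D\le\psi+O(\eta)$.

(d) For every outer update, $\psi$ and all $\mathcal I(u)$ with $|u|\le2$ are within $O(\eta/T)$ of their means over the coins of that update.

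It suffices to check $u$ on a net of spacing $1/k$. There are then $e^{O(\Lambda)}$ events, so deviations of $O(\sqrt\Lambda)$ standard deviations suffice for a union bound.

For (a), consider $\nu=\mu-\alpha\sum_{i\in S\text{ active}}g_i$. The set of active sampled users is determined before the label's data are revealed. The Gaussian vector $\nu$ is uncorrelated with each revealed $\alpha\mu+g_i$. Given $\mathcal V$, the number $\langle a,\nu\rangle$ is thus a centered Gaussian with variance at most $16(1+|S|\alpha^2)/M_0=O(\eta^2/\Lambda)$. For unseen $i$, the variable $\zeta_i$ is a centered Gaussian with variance at most $16/(M_0\alpha^2)=O(\eta^2/(k\Lambda))$.

For (b), write $\hat\zeta_i=\sum_\ell\langle A_\ell,g_i(\ell)\rangle/\alpha$. Here $\|A_\ell\|$ is at most four times the probability that the walk records a move at $\ell$, so $\sum_\ell\|A_\ell\|^2\le16T$. Given $\mathcal V$ and the outer record, the unseen $\hat\zeta_i$ are independent centered Gaussians with variance $O(\eta^2/(T\Lambda))$. In the Taylor expansion of the average, the remainder is $O(\max_i\hat\zeta_i^2)=O(\eta/T)$. The linear term is a centered Gaussian with variance $O(1/(NT\Lambda))$.

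For (c), condition on $\mathcal V$ and all the vectors $\mu$. The histories of the unseen users are then independent and identically distributed across $I_1$ and $I_2$. Apply Hoeffding's inequality to their death indicators, and use $|S|\le\eta N$.

For (d), the coins are fresh when the grid point is first touched. Hoeffding's inequality applies, with squared ranges summing to $O(1/N+|S|\alpha^4/k^2)=O(\alpha^2)$.

From now on assume (3), (5) and (a)–(d). For unseen alive users, (a) gives $\Sigma[|\zeta_i|]\le0.1$ and shows that clipping has no effect. We obtain three consequences.

- If $m_i<3$, then $r_i=E+\hat\zeta_i$.
- If $E'>4$, then every such user has $m_i=3$. Otherwise we would have $3>m_i\ge E'-0.1$.
- Any two such users have final wears within $1$ of each other.

To see the last point, note that the wear update is unchanged if inactive users are treated as active, because their wear is already $3$. The update is nonexpansive in the parents' wears. So the difference between two unseen users grows by $O(\eta/T)$ per level.

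**Step 4: The credit stays small.** We show by induction that every touched outer record satisfies
$$\mathcal I(u)\le1/20\qquad\text{for all }|u|\le2.\tag{6}$$
The zero record has $\mathcal I\le0$.

Consider a committed record built from a record satisfying (6), with outer center $\theta$. Denote its scores by $c^+$ and its function by $\mathcal I^+$. Fix $u$ and put $u'=u+E-\theta$. An unseen alive auditor either dies or satisfies $c_i^++u=c_i+\hat\zeta_i+u'$.

Suppose first that $E'>4$ or $|u'|>2$. Then $\varphi(c_i^++u)=1$ for every unseen auditor. Hence $\mathcal I^+(u)\le41-50(1-\eta)<0$.

Otherwise, (5) and (b) give
$$\mathrm{av}_2\varphi(c^++u)\ge\mathrm{av}_2\varphi(c+u')-O(\eta/T).$$
For $i\in S$, define
$$F_i=\Sigma\big[\mathbb 1\{i\text{ active}\}\,(\mathrm{cl}(z_i)-\langle a,\mu\rangle)\big].$$
Then $\phi_u(c_i^+)-\phi_{u'}(c_i)\ge F_i$ in each of three cases:

- A surviving user has $m_i<3$, and both sides equal $r_i-E$.
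- For a newly dead user, the left side is at least $C_1+48$, while $|F_i|\le|r_i|+E'\le C_1+48$.
- For a previously dead user, both sides vanish.

Next, $|z_i-\mathrm{cl}(z_i)|\le4\zeta_i^2/C_1$. Together with (4) and (a), this gives
$$\alpha^2\sum_{i\in S}F_i\ge\Sigma[\langle a,\mu\rangle]-\frac{576T}{C_1}-O(\eta T)\ge\beta-4-\frac T{300}-O(\eta T).$$
The credit increases by $\beta/k$, and $k=T^2$. Therefore
$$\mathcal I^+(u)\le\mathcal I(u')+\frac1{100T}.$$

The outer update gives the zero record weight at least $1/T$. So the mean of the new $\mathcal I(u)$ is at most
$$\Big(1-\frac1T\Big)\Big(\frac1{20}+\frac1{100T}\Big)\le\frac1{20}-\frac1{25T}.$$
By (d), the induction is complete.

Now take $u=0$ in (6), and use $\varphi(x)\le16x^2$ and $|S|\alpha^2/k\le\eta$. We get $\tau\le\frac1{10}+800\psi$. With (c), this yields
$$-\tau+1000\psi\ge-\tfrac1{10}+200D-O(\eta).\tag{7}$$

**Step 5: The three conditions.** For (R1) and (R2), we check each slot separately. The terms with weight $\omega_*$ satisfy the required inequalities trivially.

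For (R1), we must show that $\max_aw^1\ge w+Y-\frac15$, where
$$Y=\beta/T-40\,\mathrm{av}_1m+240D$$
is the contribution of the inner game. Note that $T\,\mathrm{ki}(a)=O(\eta)$ for $a\in\{0,1\}$.

Suppose that no unseen alive user has wear above $2$. By (5), $\mathrm{av}_2q=O(\eta/T)$, so $Z\ge\beta/T-O(\eta)$. Also $\mathrm{av}_1m\ge3D$, so $Y\le\beta/T+120D$. Take $a=1$ and use (7).

Otherwise, all unseen alive users have wear at least $1$. Then $\mathrm{av}_1m\ge1+2D-\eta$, so $Y\le160D+O(\eta)$. Take $a=0$ and use (7).

For (R2), take $\theta=E$ if $E'\le4$, and $\theta=0$ otherwise. Each unseen alive auditor contributes at most $q_i+(c_i+\hat\zeta_i)^2$ to $\psi^+$. By (5) and (b), $\psi^+\le\psi+\mathrm{av}_2q+O(\eta/T)$. Since $-1040T\le Z\le40$,
$$w^2\ge w-\tau+1000\psi+(1-1/T)\varpi Z-O(\eta)\ge w^1-O(\eta).$$

For (R3), note that $(\mathrm{cl}(x)-\theta)^2\ge(x-\theta)^2\wedge1$ whenever $|\theta|\le40$. So, at any grid point of the domain, the mean of $\alpha w$ after the update is at least $\bar V^2$. By (d), its actual value is at least $\bar V^2-O(\eta\alpha)$.

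At a regular point, (1) shows that $\bar W\circ\mathcal T$ is a convex combination of at most two such values. Moving to those grid points changes $\bar V^2$ by at most $\eta\alpha$. This proves (R3).

The failure probabilities sum to at most $0.03+\eta\le0.05$. ∎

## C Proof of Theorem 4

The symbols in this appendix are independent of those in Section 4. We begin with scalar queries. The estimator combines noisy comparisons with reweighting, in the spirit of Hardt and Rothblum (2010).

**Lemma 14.** *Let $\alpha\le1$. Suppose $k$ functions $q$ with $|q|\le1$ and $\mathbb Eq^2\le v$ are chosen adaptively. Then $\widetilde O(v/\alpha^2+\sqrt k/\alpha)$ samples suffice to estimate all their means within $\alpha$, with probability $1-\delta$.*

**Proof.** By conditioning, assume that each query is a deterministic function of the earlier answers. Put
$$J=\lceil\log_22k\rceil,\qquad\tau=\frac\alpha{3J+3},\qquad r=\Big\lceil C\log\frac k{\tau\delta}\Big\rceil.$$
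We may assume $v\ge\tau$. Let $m$ be the smallest integer such that
$$\gamma:=\frac{4r}{m\tau}\le c\min\Big\{\frac\tau{Jv},\frac1{r\sqrt k}\Big\},$$
where $c$ is a small constant. Then $m=\widetilde O(v/\alpha^2+\sqrt k/\alpha)$.

*The estimator.* Draw $J+1$ batches of size $m$, and let $S_0,\dots,S_J$ denote their empirical averages. Let $H$ be the Huber function, with $H(0)=0$ and $H'(x)=(-1)\vee(x\wedge1)$. Maintain functions $h_j$, initially zero, and put
$$a_j=S_j[(1+H'(h_j))q].$$

A *test of $z$* fires with probability $1/(1+e^{-rz/\tau})$. It *errs* if it fires when $z\le-\tau$, or fails to fire when $z\ge\tau$. Each test errs with probability at most $e^{-r}$.

On receiving $q$, sweep through $j=1,\dots,J$ and $s=\pm1$, testing $s(a_{j-1}-a_j)-2\tau$. A firing is a *hit on level $j$*. After a hit, update
$$h_{j-1}\leftarrow h_{j-1}-s\gamma q,\qquad h_j\leftarrow h_j+s\gamma q/2.$$
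Abort if level $j$ has now had $2^{J-j}$ hits. Otherwise restart the sweep.

After a sweep without a hit, test $y-a_0$ for $y=-2,-2+\tau,\dots$, up to $3$. Return the first $y$ that fires, or the last $y$ if none does. Count this firing as a hit on level $0$. The total number of tests is at most some $T_0=\mathrm{poly}(k/\tau)$.

*Accuracy.* If no test errs, each answer is within $(3J+2)\tau$ of $a_J$. Before an abort, $h_J=0$. The queries then agree with those of a run in which level $J$ never fires, and that run is independent of batch $J$. Bernstein's inequality gives $|a_J-\mathbb Eq|\le\tau$ for all of these queries, except with probability $2ke^{-r}$.

*Potential.* It remains to bound the probability of an abort. Let $M_j$ be the number of hits on level $j$. Let $Q_j$ be the sum of $q^2$ over the hits on levels $j$ and $j+1$. There are at most $C_j=2^{J-j+1}$ such hits.

Define $\Phi_j=S_j[h_j+H(h_j)]-\mathbb E_{\mathcal D}h_j$. Adding $\theta q$ to $h_j$ increases $\Phi_j$ by at most $\theta(a_j-\mathbb Eq)+\theta^2S_j[q^2]/2$. In $\sum_j2^j\Phi_j$, the unknown mean cancels between the two updates of a hit. At a hit that does not err, $s(a_{j-1}-a_j)\ge\tau$. Hence, at the end of the run,
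$$\frac{\gamma\tau}2\sum_{j\ge1}2^jM_j\le\sum_{j\ge0}2^j\Big(\frac{\gamma^2}2S_j[Q_j]-\Phi_j\Big)+5\cdot2^{J-1}\gamma\cdot\#\{\text{errors}\}.\tag{8}$$

*Replacing one sample.* Fix a sample $\xi$ in batch $j$ and an independent copy $\xi'$. The list $Y$ of test outcomes determines all queries and all functions $h_j,Q_j$. Let $\mathcal L$ be the probability of $Y$ after replacing $\xi$ by $\xi'$, divided by its original probability. For every bounded function $g_Y$ determined by $Y$, a change of measure gives
$$\mathbb E[\mathcal Lg_Y(\xi)]=\mathbb E[g_Y(\xi')],\qquad\mathbb E[g_Y(\xi)]=\mathbb E[\mathcal Lg_Y(\xi')].\tag{9}$$

The replacement affects only tests on levels $j$ and $j+1$. It shifts their log-odds by some $u$ with $|u|\le\frac\gamma2(|q(\xi)|+|q(\xi')|)$. A test with firing probability $P$ contributes the factor
$$\rho=\frac{e^{u\mathbb 1\{\text{hit}\}}}{1-P+Pe^u}$$
to $\mathcal L$. Conditionally on the samples and the past,
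$$\mathbb E[-\ln\rho]\le Pu^2,\qquad\mathbb E\big[\rho^re^{-r^2\gamma^2\mathbb 1\{\text{hit}\}}\big]\le1.$$
The second inequality follows from $e^{ru-r^2u^2}\le1+ru$ and $(1-P+Pe^u)^r\ge1+rPu$.

Multiplying over the tests gives $\mathbb E\mathcal L^r\le e^{r^2\gamma^2C_j}\le e$. Therefore
$$\mathbb E[\mathcal L\,\mathbb 1\{\mathcal L>2\}]\le\varepsilon:=6\cdot2^{-r}\le v.$$
By (9), $\mathbb EQ_j(\xi)\le3C_jv$. Summing the first conditional inequality over the tests then gives
$$\mathbb E[-\ln\mathcal L]\le\frac{\gamma^2}2\mathbb E[Q_j(\xi)+Q_j(\xi')]\le2\gamma^2C_jv.$$

Again by (9),
$$\mathbb E\Phi_j=\mathbb E\big[(1-\mathcal L)h_j(\xi)+H(h_j(\xi))\big].$$
When $\mathcal L\le2$, the integrand is at least $-(\mathcal L-1)^2/2\ge-2(\mathcal L-1-\ln\mathcal L)$. When $\mathcal L>2$, it is at least $-\gamma C_j\mathcal L$. Since $\mathbb E\mathcal L=1$,
$$\mathbb E\Phi_j\ge-4\gamma^2C_jv-\gamma C_j\varepsilon.$$

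An abort implies $\sum_{j\ge1}2^jM_j\ge2^J$. Taking expectations in (8) yields
$$\Pr[\text{abort}]\le\frac{4(J+1)(6\gamma v+\varepsilon)+5T_0e^{-r}}\tau\le\frac12.$$
After an abort, restart from the current query with fresh batches. With probability $1-\delta/2$, at most $\lceil\log_2(2/\delta)\rceil$ copies are needed. A union bound over their accuracy events completes the proof. ∎

**Proof of Lemma 3.** Put $\alpha_j=2^{-j}b$ and $\hat q_0=0$. For $j=1,\dots,\lceil\log_2(b/\alpha)\rceil$, we refine an estimate $\hat q_{j-1}$ of accuracy $\alpha_{j-1}$ to one of accuracy $\alpha_j$. Each $j$ uses its own copy of Lemma 14.

The residual $q-\hat q_{j-1}$ has norm at most $3b$ and second moment at most $v+4\alpha_j^2$. With $c(\cdot)$ and $C$ from Lemma 13, query the $2d$ coordinates of
$$\frac{\sqrt d}{3Cb}\,c(q-\hat q_{j-1})$$
to accuracy $\alpha_j/(3\sqrt2Cb)$. These coordinates are bounded by one and have second moment at most $(v+4\alpha_j^2)/(9b^2)$.

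Rescaling the answers and applying $U$ estimates the mean residual within $\alpha_j$. The copy answers $2dk$ queries in total, so it uses $\widetilde O(v/\alpha_j^2+b\sqrt{dk}/\alpha_j)$ samples.

For the analysis, replace any query that violates its bounds by zero. This changes nothing before the first inaccurate answer, so a union bound over $j$ applies. ∎

**Proof of Theorem 4.** The estimators use independent samples. When analyzing one of them, we may regard all the others as part of the procedure choosing its queries. Divide the failure probability among them, and suppose that all answers are accurate.

*Correctness.* Each $d_t$ is the sum of $d_0$ and at most $\log_22K$ answers. Thus $\|d_t-\nabla F(x_t)\|\le\epsilon/4$, and any returned point is $\epsilon$-stationary.

If the algorithm does not return at step $t$, Fact 1 gives
$$F(x_{t+1})\le F(x_t)-\frac{\epsilon}{4L}\cdot\frac\epsilon2+\frac{\epsilon^2}{32L}=F(x_t)-\frac{3\epsilon^2}{32L}.$$
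This cannot happen $K$ times.

*Sample count.* The estimator $\mathcal M_u$ receives at most $K/u$ queries, each bounded by $b=u\epsilon$. A centered query is bounded by $2b$ and has $p$th moment at most $(2\sigma)^p$. Its variance $v$ therefore satisfies
$$v/\epsilon^2\le u^2\wedge4u^{2-p}N_0^{p-1}.$$

Young's inequality gives $u^{2-p}N_0^{p-1}\le u+N_0$, and $u\le\sqrt{Ku}$. Hence Lemma 3 costs $\widetilde O(N_0+\sqrt{dKu})$ samples. Fresh samples cost $\widetilde O\big(Ku\wedge K(N_0/u)^{p-1}\big)$.

A minimum is at most any weighted geometric mean. Choosing the weights so that $u$ cancels gives
$$\sqrt{dKu}\wedge K(N_0/u)^{p-1}\le K^{\frac p{2p-1}}(dN_0)^{\frac{p-1}{2p-1}},\qquad Ku\wedge K(N_0/u)^{p-1}\le KN_0^{\frac{p-1}p}.$$
Since $KN_0^{(p-1)/p}=\Theta(Q)$, each scale costs $\widetilde O(\mathcal N)$ samples. There are $O(\log K)$ scales, and the initial estimate costs $\widetilde O(N_0)$. Each iteration evaluates every sample at most twice, which gives $O(nK)$ evaluations. ∎
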